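# A Short Proof of an Exponential Inequality for Marked Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an elementary proof of Li and Song's uniform exponential inequality for stochastic integrals of marked point processes. The integrands are uniformly bounded, and the compensator is continuous, with total mass at most a non-random multiple of $b_T$. The numerical hypothesis of their theorem forces the deviation level to be at least a constant times $b_T^{3/2}$. At such levels it suffices to count the points of the process and apply Markov's inequality once. The proof uses no chaining and no Bernstein inequality. It also removes the entropy assumption and allows any prescribed constant in the exponent.

**Keywords:** marked point processes; uniform concentration inequalities; exponential supermartingale

**MSC:** 60E15; 60G55

## 1. Introduction

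A uniform concentration inequality bounds the probability that at least one member of a family of random variables is large. For stochastic integrals of point processes, such bounds are usually proved by chaining. Van de Geer [1] treated counting processes by bracketing. Nishiyama [2,3] obtained maximal inequalities from finite partitions of the index set. Wang, Lin, and Su [4] combined a Bernstein inequality with generic chaining.

Li and Song [5, Theorem 3] gave an exponential tail bound under an entropy condition for partitions. Their proof, the only one we know of, approximates each integrand at a sequence of scales and truncates at each scale. It then splits the integral into four parts, which are estimated by the Bernstein inequality of [4], union bounds, and entropy sums.

In this paper, we prove their theorem without these steps. Every integral in the family is bounded, path by path, by a constant times the sum of the number of points and its compensator. This crude bound costs a term of order $b_T$ in the exponent. However, the hypotheses admit only deviations of order at least $b_T^{3/2}$, so the cost is absorbed into the constants.

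This observation is our contribution, and the tools are classical. Domination by the envelope is a standard way to handle remainder terms; see, for example, the proof of Theorem 2.6 in [3]. The exponential supermartingale of a counting process can be found in Brémaud [6]. Its discrete-time counterpart goes back to Freedman [7], whose bounds were recently sharpened by Storopoli [8]. We prove everything we need from these sources.

Section 2 fixes the setting and states the theorem of Li and Song. Section 3 proves a stronger statement and deduces their theorem. Section 4 treats empirical processes, and Section 5 concludes.

## 2. Mathematical Materials and Methods

We work on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathsf P)$ with a non-explosive marked point process $(T_k,Z_k)_{k\ge1}$. Thus the $T_k$ are positive stopping times, strictly increasing while finite, with $T_k\to\infty$. Each mark $Z_k$ is real and $\mathcal F_{T_k}$-measurable. Put

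$$\mu=\sum_{k\ge1}\mathbf 1_{\{T_k<\infty\}}\,\varepsilon_{(T_k,Z_k)},\qquad H*\mu_t=\int_{[0,t]\times\mathbb R}H\,d\mu .$$

The compensator $\nu$ of $\mu$ is the predictable random measure characterized by

$$\mathsf E[H*\mu_\infty]=\mathsf E[H*\nu_\infty]\quad\text{for all predictable }H\ge0; \tag{1}$$

see [9, Theorem II.1.8]. Write

$$N_t=\mu([0,t]\times\mathbb R),\qquad C_t=\nu([0,t]\times\mathbb R).$$

Both are almost surely finite. A standing assumption of [5] is that $\nu$ disintegrates along a continuous increasing process, which makes $C$ continuous. We assume that $C$ is continuous throughout Sections 2 and 3.

For a family $\{W^g:g\in\mathcal G\}$ of bounded predictable functions, set

$$X^g_t=W^g*\mu_t-W^g*\nu_t .$$

Its predictable envelope $\overline W$ satisfies $|W^g|\le\overline W$ identically for every $g$. If a supremum below is not measurable, $\mathsf P$ denotes outer probability.

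A *decreasing series of finite partitions* of $\mathcal G$, in the sense of [2,3], assigns to each $\varepsilon\in(0,\Delta_\Pi]$ a partition of $\mathcal G$ into $N_\Pi(\varepsilon)$ cells. Here $\Delta_\Pi$ is a positive rational, $N_\Pi$ is non-increasing, $N_\Pi(\Delta_\Pi)=1$, and $N_\Pi(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$.

The result to be proved is the following. We keep the original numbering of the constants.

**Theorem 1** (Li and Song [5, Theorem 3]). *Let $0<\overline W\le\kappa$, and let $C_T\le Kb_T$ almost surely, where $K>0$ is a constant and $b_T>0$ is increasing in $T$. Fix $\alpha>1$ and $\beta,c_9,c_{10}>0$. Assume that $\mathcal G$ has a decreasing series of finite partitions with $N_\Pi(\varepsilon)\le\alpha\exp(\beta/\varepsilon^2)$. Then there are constants $c_{11},c_{12}>0$ with the following property. Whenever $T>0$ and $u\in(0,1)$ satisfy*

$$\sqrt\beta\,\log\frac{b_T}{\delta}+\sqrt{\log\alpha}\,(b_T-\delta)\le\frac{b_T^{3/2}u^2}{c_{10}},\qquad \delta:=\frac{b_T^2u}{c_9}\wedge\frac{b_T}{4}, \tag{2}$$

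*we have*

$$\mathsf P\Big(\sup_{g\in\mathcal G}|X^g_T|\ge b_T^2u\Big)\le c_{11}\exp\Big(-\frac{b_T^2u}{c_{12}}\Big). \tag{3}$$

In [5], the bound on the compensator is written $C_T=O_{a.s.}(b_T)$, and the proof there uses it with a non-random constant. Remark 3 shows that the statement would be false if this constant could be an arbitrary random variable.

## 3. Main Result and Its Proof

Given positive numbers $\kappa,K,a,c$, define

$$\lambda=\frac{2\kappa}{c},\qquad M=K(e^\lambda-1+\lambda),\qquad D=\exp\Big(\frac{c^2M^3}{a^2}\Big). \tag{4}$$

**Theorem 2.** *Suppose that $C$ is continuous, and let $\{W^g:g\in\mathcal G\}$ be any family of predictable functions with $|W^g|\le\kappa$. Then, for all $T,b>0$ and all $x\ge ab^{3/2}$,*

$$\mathsf P\Big(\sup_{g\in\mathcal G}\sup_{t\le T}|X^g_t|\ge x,\ \ C_T\le Kb\Big)\le De^{-x/c}. \tag{5}$$

**Remark 1.** Theorem 2 makes no assumption on the size of $\mathcal G$. It controls the whole time interval, and $c>0$ may be chosen freely.

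**Proof of Theorem 2.** Let

$$V_t=\exp\{\lambda N_t-(e^\lambda-1)C_t\}.$$

We first check the classical bound $\mathsf EV_T\le1$. At each jump of $N$, the process $V$ is multiplied by $e^\lambda$. Between jumps, $dV=-(e^\lambda-1)V\,dC$. Hence

$$V=1+H*\mu-H*\nu,\qquad H(t,z)=(e^\lambda-1)V_{t-},$$

where $H$ is non-negative and predictable. Since $H*\mu_{T\wedge T_n}\le ne^{\lambda n}$, applying (1) to $H\mathbf 1_{\{t\le T\wedge T_n\}}$ gives $\mathsf EV_{T\wedge T_n}=1$. Fatou's lemma yields $\mathsf EV_T\le1$.

Next, $|W^g|\le\kappa$ gives the pathwise bound

$$\sup_{g\in\mathcal G}\sup_{t\le T}|X_t^g|\le\kappa(N_T+C_T). \tag{6}$$

On the event in (5), we therefore have $N_T\ge x/\kappa-C_T$, and so

$$\log V_T\ge\frac{\lambda x}{\kappa}-(e^\lambda-1+\lambda)C_T\ge\frac{2x}{c}-Mb .$$

By Markov's inequality, this event has probability at most $e^{Mb-x/c}\,e^{-x/c}$. Finally,

$$Mb-\frac xc\le b\Big(M-\frac{a\sqrt b}{c}\Big)\le\frac{c^2M^3}{a^2},$$

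because the middle expression is at most $Mb$ and is negative unless $b\le(cM/a)^2$. This proves (5). □

**Proof of Theorem 1.** Since $\delta\le b_T/4$, the left side of (2) is at least $\frac34b_T\sqrt{\log\alpha}$. Put $a=\frac34c_{10}\sqrt{\log\alpha}>0$. Multiplying (2) by $c_{10}\sqrt{b_T}$ gives

$$ab_T^{3/2}\le b_T^2u^2\le b_T^2u .$$

Choose any $c>0$ and apply Theorem 2 with $b=b_T$ and $x=b_T^2u$. This gives (3) with $c_{11}=D$ and $c_{12}=c$. □

The proof is now complete. The following remarks concern the constants and hypotheses.

**Remark 2.** One may always take $c_{12}=1$. Then $c_{11}$ depends only on $\kappa$, $K$, and $c_{10}\sqrt{\log\alpha}$, and $c_{11}\le2$ once $c_{10}$ is large enough in terms of $\kappa,K,\alpha$. If $C_T\le Kb_T$ is assumed only for $T\ge T_0$, with $T_0$ non-random, replace $c_{11}$ by $\max\{D,\exp(b_{T_0}^2/c_{12})\}$. The right side of (3) is then at least one for $T<T_0$.

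The argument in [5] uses (2) to bound the entropy integral:

$$\int_\delta^{b_T}\sqrt{\log(1+N_\Pi(\varepsilon))}\,d\varepsilon\le \frac{b_T^{3/2}u^2}{c_{10}} .$$

If this is assumed in place of (2), our proof applies with $a=\frac34c_{10}\sqrt{\log2}$, since $N_\Pi\ge1$. The constants then involve neither $\alpha$ nor $\beta$.

**Remark 3.** Two stronger readings of Theorem 1 are false. Take $\mathcal G=\mathbb N$, $W^g\equiv1$, and $b_T=T$. Any infinite set has partitions with $N_\Pi(\varepsilon)=\lfloor e^{\beta/\varepsilon^2}\rfloor$, so the entropy assumption holds. By the central limit theorem, a Poisson variable $\xi_m$ of mean $m$ satisfies

$$\mathsf P(|\xi_m-m|\ge\sqrt m/2)\ge1/2\quad\text{for all large }m. \tag{7}$$

(i) *The constant $K$ cannot be an arbitrary finite random variable.* Let $\Lambda$ be $\mathcal F_0$-measurable with $\mathsf P(\Lambda\ge r)=1/r$ for $r\ge1$. Given $\Lambda$, let $N$ be a Poisson process of rate $\Lambda$, so that $C_T=\Lambda b_T$. For $u=1/2$, condition (2) holds for all large $T$. Applying (7) on $\{\Lambda\ge T^3\}$ gives $\mathsf P(|X^g_T|\ge T^2/2)\ge1/(2T^3)$ for large $T$, contradicting (3).

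(ii) *The constants cannot all be independent of $(\alpha,\beta)$.* Let $N$ have rate one, and take $u=T^{-3/2}/2$. For each fixed $T\ge1$, condition (2) holds when $\alpha-1$ and $\beta$ are small enough. By (7), the left side of (3) is at least $1/2$ for large $T$. With fixed constants, the right side tends to zero.

**Remark 4.** The bound (6) cannot be improved under the hypotheses of Theorem 1. Those hypotheses restrict the number of cells but not the oscillation of the integrands within a cell, which Nishiyama controls by a quadratic modulus [3, Definition 2.4]. They therefore admit the class of all Borel functions of the mark bounded by $\kappa$. For a Poisson process with independent marks from an atomless law, this class gives equality in (6). Indeed, for each outcome, take the function equal to $\kappa$ at the marks observed up to time $T$ and to $-\kappa$ elsewhere.

## 4. Applications

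The same argument applies to empirical processes indexed by functions. Let $(Y_k)_{k\ge1}$ be a real sequence adapted to $(\mathcal F_k)_{k\ge0}$. For $\psi$ in a class $\Psi$ of bounded Borel functions, put

$$X_n^\psi=\sum_{k=1}^n\big(\psi(Y_k)-\mathsf E[\psi(Y_k)\mid\mathcal F_{k-1}]\big).$$

Conditional expectations are computed from fixed regular conditional distributions of the $Y_k$.

**Theorem 3.** *Let $F$ be a Borel function with $|\psi|\le F\le1$ for all $\psi\in\Psi$. Let $K,b_n,a,c>0$, and suppose that*

$$\sum_{k=1}^n\mathsf E[F(Y_k)\mid\mathcal F_{k-1}]\le Kb_n\quad\text{almost surely}. \tag{8}$$

*Define $D$ by (4) with $\kappa=1$. Then*

$$\mathsf P\Big(\sup_{\psi\in\Psi}|X_n^\psi|\ge x\Big)\le De^{-x/c}\qquad\text{for all }x\ge ab_n^{3/2}.$$

*In particular, if $b_n$ and $u\in(0,1)$ satisfy (2), this holds with $x=b_n^2u$ and $a=\frac34c_{10}\sqrt{\log\alpha}$.*

**Proof.** Let $N_n=\sum_{k\le n}F(Y_k)$, and let $C_n$ be the left side of (8). Then $\sup_\psi|X_n^\psi|\le N_n+C_n$. By convexity, $e^{\lambda y}\le1+(e^\lambda-1)y$ for $y\in[0,1]$, so

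$$\mathsf E\big[e^{\lambda F(Y_k)}\mid\mathcal F_{k-1}\big]\le\exp\big\{(e^\lambda-1)\mathsf E[F(Y_k)\mid\mathcal F_{k-1}]\big\}.$$

Successive conditioning gives $\mathsf E\exp\{\lambda N_n-(e^\lambda-1)C_n\}\le1$. The part of the proof of Theorem 2 following (6) now applies unchanged. □

**Remark 5.** Theorem 4 of [5] assumes a bound on the signed sums $\sum_k\mathsf E[\psi(Y_k)\mid\mathcal F_{k-1}]$ instead of (8). That weaker assumption does not suffice. Take independent symmetric signs $Y_k$, the class $\{\theta\,\mathrm{sgn}:0\le\theta\le1\}$, $b_n=n^{1/4}$, and $u=1/2$. The signed sums vanish and (2) holds for large $n$, but $\mathsf P(|Y_1+\dots+Y_n|\ge\sqrt n/2)$ does not tend to zero.

## 5. Conclusions

The main theorem of Li and Song follows from the pathwise bound (6) and one exponential moment of the number of points. Its entropy assumption can be dropped, and its numerical condition is needed only to place the deviation level above a multiple of $b_T^{3/2}$.

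The argument gives no information at levels that are small compared with $\kappa Kb_T$, such as the Gaussian scale $\sqrt{b_T}$ for large $b_T$. There the geometry of the class matters, and our proof does not replace the chaining results of [1–4].
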